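# Sharp Asymptotic Limits of One-Shot Quantile Aggregation in Multi-Source Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source conformal methods often limit data sharing by having each source site report one quantile of its conformal scores to a target site. We determine how accurate any such method can be when the sites are homogeneous. Suppose that $K$ sources hold $n$ scores each, the target holds $n_0$, and all scores are independent draws from one unknown continuous distribution. In a single round, each source releases one of its scores, chosen by any rule, and a message from a finite alphabet. As $n,K\to\infty$ at a fixed level $1-\alpha$, the minimax mean squared error of the training-conditional coverage is $c(\lambda)$ times that of pooling all the data, where $\lambda=\lim n_0\sqrt{\alpha(1-\alpha)}/(K\sqrt n)$. The function $c$ is given by a one-dimensional variational problem and decreases from $\pi/2$ to $1$. Marginally valid rules attain the bound. For $\lambda>0$ they average the ranks of the reported quantiles in the target sample, whereas a fixed-weight average of the quantiles themselves loses a factor of order at least $K$ in the worst case. If $M\to\infty$ sources release a second score, pooled accuracy is attainable if and only if $n_0+Mn\gg K\sqrt n$. We also give a finite-sample bound for rank averaging under distribution shift and missing outcomes. It needs no score density, provided that the target's missingness odds are bounded and estimated with small relative error.

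## 1. Introduction

Conformal inference turns a score $S(\boldsymbol X,Y)$ into a prediction set by estimating a quantile of that score (Vovk et al., 2005). Reweighting extends the approach to covariate shift (Tibshirani et al., 2019), and semiparametric theory makes the reweighted estimate efficient and doubly robust (Yang et al., 2024). In each case, the coverage that a user obtains depends on the calibration sample. A main reason to borrow data from other sites is to make this coverage less variable.

Records often cannot be pooled across sites. Liu et al. (2024) therefore estimate the target quantile once per site and take a weighted average of the estimates. Their oracle theorem treats a fixed number of compatible sources and a score distribution that is regular at the quantile. It bounds the coverage error by $O_{\mathbb P}(n^{-1/2})$ plus nuisance errors, a rate that the target site can already reach alone. This leaves open how much of the information in the sources can be recovered from their quantiles, and whether the regularity conditions are needed to recover it.

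The closest results concern one-shot federated conformal prediction. Lu and Kalpathy-Cramer (2021) average local quantiles, and Nguyen et al. (2026) analyze a weighted aggregate asymptotically under density conditions. Humbert et al. (2023, 2024) take a quantile of the local quantiles. For identically distributed scores, they prove that it is valid and matches the centralized training-conditional error up to a constant factor. Volgushev et al. (2019) determine how many machines averaging can tolerate in smooth quantile regression. Other recent work uses histograms on a known score range (Dubey and Huo, 2026), localizes across heterogeneous sources (Hore et al., 2026), or gives minimax rates for calibration with one source (Isaev et al., 2026). Observing one order statistic per group is also the design of ranked set sampling. There, Chen (2001) and Zhu and Wang (2005) optimize the ranks for particular quantile estimators, and Huang (1997) proves efficiency of nonparametric maximum likelihood for balanced designs with a fixed group size.

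Our results go beyond these in three ways. First, for homogeneous sites and equal source sizes, we find the exact asymptotic constant, optimized over both the rules that select the released scores and the rule that combines them. The factor $\pi/2$ is the familiar cost of a median (see Minsker, 2019, for medians of local estimators). We show that no such protocol avoids it when the target sample is small. Second, we identify a role for the target's own observed outcomes, which are a distinctive part of the design of Liu et al. Even when they are a vanishing fraction of the data, they measure the distances between the reported quantiles, and this can remove the entire loss. The rank average that exploits them also applies under distribution shift. Third, we show that a second score from a vanishing fraction of the sources has the same effect, and we find the threshold for that fraction.

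## 2. Limits of prediction interval construction

### 2.1. Notation and background

We use the setting of Liu et al. (2024). A subject has covariates $\boldsymbol X$, a site $T\in\{0,\dots,K\}$, and an outcome $Y$ that is observed when $R=1$. Site $0$ is the target. The score $S=S(\boldsymbol X,Y)$ and the level $\alpha\in(0,1)$ are fixed. Write

$$
\tau=1-\alpha,\qquad \sigma^2=\alpha(1-\alpha),\qquad F(r)=\mathbb P(S\le r\mid T=0,R=0).
$$

A threshold $\widehat r\in[-\infty,\infty]$ gives the prediction set $\{y:S(\boldsymbol X,y)\le\widehat r\}$, whose training-conditional coverage is $F(\widehat r)$. We treat the numbers of observed outcomes as fixed. Except in Section 2.3, we consider the case in which every source is compatible and no nuisance function has to be estimated.

**Assumption 2.1 (Homogeneous scores).** The target observes $n_0\ge0$ scores, and each of the $K\ge1$ sources observes $n$ scores. All $N=n_0+Kn$ scores are independent with the same unknown continuous distribution function $F$.

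We call $\widehat r$ *valid* if $\mathbb E F(\widehat r)\ge\tau$ for every continuous $F$. Its risk is

$$
\mathcal R(\widehat r,F)=\frac{N}{\sigma^2}\,\mathbb E\{F(\widehat r)-\tau\}^2 .
$$

Split conformal prediction on the pooled scores has risk tending to $1$. A risk of $c$ therefore corresponds to an effective sample size of $N/c$.

**Definition 2.2 (One-score protocol).** Each source applies a measurable rule to its own scores, possibly with private randomization, to select one of them and a symbol from a finite alphabet. It sends both to the target. The target computes $\widehat r$ by any measurable, possibly randomized, rule from these messages and its own scores. The rules may differ across sources, and the rules and alphabet may depend arbitrarily on $(n_0,n,K,\alpha)$. The protocol is *fixed-rank* if source $k$ sends only its $j_k$-th smallest score, for deterministic $j_k$.

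Take the density ratios in the estimating equations of Liu et al. to be one, and take a common outcome model that does not depend on $\boldsymbol X$. Their site-specific estimate $\widehat r_k$ then reduces to the sample $\tau$-quantile of site $k$, which for a source is its $\lceil n\tau\rceil$-th smallest score. Their oracle estimator becomes a fixed-rank protocol. Without regularity conditions on $F$, its worst-case error does not decrease as sources are added.

**Proposition 2.3.** *Under Assumption 2.1, let $\widehat r=\sum_{k=0}^K w_k\widehat r_k$ be a convex combination of the sample $\tau$-quantiles with deterministic weights, and suppose that some source has positive weight. Then, as $n\to\infty$,*

$$
\sup_F\mathcal R(\widehat r,F)\ge\{1/2-o(1)\}K .
$$

Here and below, suprema are over continuous $F$. All proofs are in Appendix A.

### 2.2. Efficiency bound under homogeneity

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $0\le\lambda<\infty$, define

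$$
\frac1{c(\lambda)}=\min_{h(0)=1}\int_{\mathbb R}\Big[h(z)^2\phi(z)+h'(z)^2\{\phi(z)+\lambda\}\Big]dz, \tag{1}
$$

where $h$ ranges over locally absolutely continuous functions. Set $c(\infty)=1$. We show in the appendix that $c$ is strictly decreasing, with

$$
c(0)=\frac\pi2,\qquad 1<c(\lambda)\le1+\frac1{1.75+4.27\lambda}\quad(0\le\lambda<\infty). \tag{2}
$$

**Theorem 2.4 (Lower bound).** *Suppose that Assumption 2.1 holds, $n\to\infty$, and*

$$
\lambda_n:=\frac{\sigma n_0}{K\sqrt n}\longrightarrow\lambda\in[0,\infty].
$$

*If $\lambda<\infty$, suppose also that $K\to\infty$. Then every sequence of one-score protocols, valid or not, satisfies*

$$
\liminf\ \sup_F\mathcal R(\widehat r,F)\ge c(\lambda).
$$

To interpret $\lambda_n$, put $s=\sigma/\sqrt n$. The source quantiles fall in a region whose probability is of order $s$. Thus $\lambda_n=n_0s/K$ measures the number of target scores in that region per source. When all sites have the same size, a loss is unavoidable once $K$ is of order $\sigma\sqrt n$. This scale is modest: it equals $3$ for $\alpha=0.1$ and $n=100$.

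**Remark 2.5.** For fixed-rank protocols, the proof uses only infinitely differentiable densities on $[0,1]$ that tend uniformly to $1$. If $K/n^m\to\infty$ for an integer $m\ge1$, their first $m$ derivatives also tend uniformly to $0$. Irregular distributions are used only to show that finite messages and data-dependent ranks do not help. The lower bound also holds under any prescribed covariate shift, for example with an absolute residual score. Indeed, the score can be made independent of the covariates, which then act as private randomization.

### 2.3. Aggregation on the rank scale under distribution shift

Ideally, one would average the coverages $F(\widehat r_k)$ and map the result back through $F^{-1}$. The target sample allows this to be done approximately, and Assumption 2.1 is not needed for that purpose.

Suppose that outcomes are missing at random, so that $R\perp Y\mid(T,\boldsymbol X)$. Let

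$$
\eta_0(\boldsymbol x)=\frac{\mathbb P(R=0\mid T=0,\boldsymbol X=\boldsymbol x)}{\mathbb P(R=1\mid T=0,\boldsymbol X=\boldsymbol x)},\qquad
\omega_0(\boldsymbol x)=\frac{p(\boldsymbol x\mid T=0,R=0)}{p(\boldsymbol x\mid T=0,R=1)}.
$$

These two functions are proportional. Let $(\boldsymbol X_i,S_i)$, $1\le i\le n_0$, be independent draws from the law given $T=0,R=1$. Let $\widehat\eta_0$ be fitted on an independent fold, on which we condition. Given thresholds $\widehat r_k\in[-\infty,\infty]$ and nonnegative weights $w_k$ that sum to one, define the *rank average*

$$
\widehat r_{\rm rank}=\inf\Big\{r:\widehat F_0(r)\ge\sum_kw_k\widehat F_0(\widehat r_k)\Big\},\qquad
\widehat F_0(r)=\frac1{n_0}\sum_{i=1}^{n_0}\widehat\eta_0(\boldsymbol X_i)I(S_i\le r). \tag{3}
$$

Multiplying $\widehat F_0$ by a positive constant does not change this threshold.

**Theorem 2.6.** *Suppose that outcomes are missing at random, $F$ is continuous, $\omega_0\le\bar\omega$, and $|\widehat\eta_0-\eta_0|\le\varepsilon\eta_0$ with $\varepsilon\le1/4$. The thresholds and weights may depend arbitrarily on all the data. If $p\ge2$ and*

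$$
\delta\ge\max\Big\{\frac1{n_0},\ \Big\|\sum_kw_k|F(\widehat r_k)-\tau|\Big\|_{2p}\Big\},
$$

*then*

$$
\Big\|F(\widehat r_{\rm rank})-\sum_kw_kF(\widehat r_k)\Big\|_p\le C\Big(\sqrt{\delta/n_0}+\varepsilon\delta\Big).
$$

*Here $\|\cdot\|_p$ is the $L^p$ norm, and $C$ depends only on $p$ and $\bar\omega$.*

The constant does not depend on the number of sites, and $F$ need not have a density. The theorem applies to the site-specific estimates and data-driven weights of Liu et al. For $n_0=n$ and $\delta\asymp n^{-1/2}$, the first term has the order $n^{-3/4}$ familiar from Bahadur (1966). No one-score protocol can improve this order uniformly in $F$. Such a protocol, used with equal weights and $K\asymp\sqrt n$, would have risk tending to $1$, contrary to Theorem 2.4.

### 2.4. Attaining the bound

We return to Assumption 2.1 and use (3) with $\widehat\eta_0\equiv1$. Let $j=\lceil n\tau\rceil$, and define the known function

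$$
G(z)=\mathbb P\{\mathrm{Beta}(j,n+1-j)\le\tau+sz\}.
$$

Write $\widehat r[z]$ for the $\lceil KG(z)\rceil$-th smallest of the source quantiles $\widehat r_1,\dots,\widehat r_K$. Set $n_k=n$ for $k\ge1$.

**Algorithm 1: Rank-based aggregation of site-specific quantiles**

*Input:* a margin $b>0$ and, if $0<\lambda<\infty$, a finitely supported probability measure $\mu=\sum_iw_i\delta_{z_i}$ that is symmetric about zero.

1. Each source sends its sample $\tau$-quantile $\widehat r_k$.
2. If $\lambda=0$, set $\widehat r=\widehat r[b/\sqrt K]$.
3. If $0<\lambda<\infty$, put $w_*=bs/(\alpha\sqrt K)$. Let $\widehat r$ be the rank average of the $\widehat r[z_i]$, with weights $(1-w_*)w_i$, and of $+\infty$, with weight $w_*$.
4. If $\lambda=\infty$, choose $e\in\{0,1\}$ and $w_*\in[0,1]$ such that
$$
(1-w_*)\sum_{k=0}^K\frac{n_k}N\,\frac{\lceil n_k\tau\rceil}{n_k+1}+w_*e=\tau+\frac{b\sigma}{\sqrt N}.
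$$
Let $\widehat r$ be the rank average of $\widehat r_0,\dots,\widehat r_K$, with weights $(1-w_*)n_k/N$, and of $+\infty$ (if $e=1$) or $-\infty$ (if $e=0$), with weight $w_*$.

*Return:* the prediction set $\{y:S(\boldsymbol x,y)\le\widehat r\}$.

Step 2 is a quantile-of-quantiles estimator in the sense of Humbert et al. (2023). The small weight on $\pm\infty$ in Steps 3 and 4 shifts the level to secure validity.

**Theorem 2.7 (Matching upper bound).** *Under the assumptions of Theorem 2.4, fix $\epsilon>0$. The inputs of Algorithm 1 can be chosen so that, for all sufficiently large $n$, its output is valid and*

$$
\mathcal R(\widehat r,F)\le c(\lambda)+\epsilon\qquad\text{for every continuous }F.
$$

*Consequently, the minimax risk of one-score protocols converges to $c(\lambda)$, whether or not validity is required.*

The optimal weights come from the minimizer $h_\lambda$ of (1). One takes $\mu$ to be a discretization of the probability measure

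$$
\mu_\lambda=\frac{1}{1+\sqrt{2\pi}\,\lambda}\,\delta_0+c(\lambda)\,\lambda\,h_\lambda''(z)\,dz, \tag{4}
$$

where the second derivative is taken on $z\ne0$. The median report thus receives weight $1/(1+\sqrt{2\pi}\lambda)$. The other reports gain weight as the target becomes better able to measure their distance from it.

### 2.5. Sources that release a second score

Let $\mathcal R_M^*$ be the minimax risk when Definition 2.2 is relaxed so that $M\le K$ designated sources may release two scores each.

**Theorem 2.8.** *Suppose that Assumption 2.1 holds and $n,M\to\infty$. Then, whether or not validity is required,*

$$
\mathcal R_M^*\to1\qquad\text{if and only if}\qquad\frac{n_0+Mn}{K\sqrt n}\to\infty .
$$

*The condition remains necessary if the $M$ sources release their entire samples.*

Suppose, for example, that the target has no observed outcomes and $n,K\to\infty$. With one score per source, the best effective sample size is asymptotically $2N/\pi$. If any fixed positive fraction of the sources adds a second score, it becomes $N$.

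The reason is that two order statistics whose ranks differ by order $\sqrt n$ enclose a probability known to relative error $n^{-1/4}$. The number of other reports that fall between them then reveals the sampling fluctuation of those reports. Appendix A.5 uses these counts to correct the median report.

## 3. Discussion

Under homogeneity, the cost of reducing each source to one quantile is governed by the ratio $n_0/(K\sqrt n)$. When this ratio is large, the weighted average of Liu et al. (2024) attains pooled accuracy for every continuous score distribution, once it is computed on the target's rank scale with weights proportional to sample size. When the ratio is bounded and $K\to\infty$, no one-score protocol does so. When it tends to zero, the quantile-of-quantiles method is optimal, including its constant.

The exact constants are asymptotic and concern squared coverage error, a fixed level, and sources of equal size. Under covariate shift we prove the lower bound of Remark 2.5 and the guarantee of Theorem 2.6, but we do not determine the exact constant.

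The lower bound also depends on the communication model. An unrestricted real number could encode a whole sample, and feedback from the target can recover centralized efficiency (Rajagopal and Wainwright, 2007). In particular, the data-driven weights of Liu et al. use source summaries evaluated at $\widehat r_0$, which requires feedback. Those weights are covered by Theorem 2.6 but not by Theorem 2.4.

## Appendix A. Technical Details

Throughout, $Z$ is standard normal, and $o_{L^p}(a)$ denotes a term whose $L^p$ norm is $o(a)$. We use the following standard facts about $V\sim\mathrm{Beta}(j,n+1-j)$ as $n\to\infty$ (Reiss, 1989).

- If $(j/n-\tau)/s\to x\in\mathbb R$, then $(V-\tau)/s$ converges in law to $x+Z$.
- If $j=\lceil n\tau\rceil$, then $(V-\tau)/s$ has bounded moments of every order. Its distribution function $G$ satisfies $\|G-\Phi\|_\infty=O(n^{-1/2})$, and $G'\to\phi$ locally uniformly.

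### A.1. Proof of Proposition 2.3

The joint law of the variables $A_k=F(\widehat r_k)$ does not depend on $F$. If $F^{-1}(u)=e^{au}$, then

$$
F(\widehat r)=a^{-1}\log\sum_kw_ke^{aA_k}\longrightarrow A^+:=\max_{w_k>0}A_k\qquad(a\to\infty).
$$

The choice $F^{-1}(u)=1-e^{-au}$ gives the limit $A^-:=\min_{w_k>0}A_k$. For a source $k$ with $w_k>0$,

$$
(A^+-\tau)^2+(A^--\tau)^2\ge(A_k-\tau)^2,
$$

and the right side has mean $\{1+o(1)\}\sigma^2/n$. Bounded convergence and $N\ge Kn$ give the result. ∎

### A.2. Proof of Theorem 2.4

The proof uses Lemmas A.1 and A.2, which follow it.

**A family of distributions.** For $g\in C_c^\infty(0,1)$, let $Q_\theta$ be the flow on $[0,1]$ defined by $\partial_\theta Q_\theta=g\circ Q_\theta$ and $Q_0(u)=u$. Let $F_\theta=Q_{-\theta}$ be the distribution function of $Q_\theta(U)$, where $U$ is uniform. Its $\tau$-quantile $r(\theta)=Q_\theta(\tau)$ satisfies $r'(\theta)=g(r(\theta))$.

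Suppose that $V$ has a smooth positive density $p$ on $(0,1)$. Since the maps $Q_\theta$ form a group, the Fisher information in $Q_\theta(V)$ does not depend on $\theta$. The score at $\theta=0$ is $-(gp)'/p$. Integration by parts shows that the information equals

$$
\int\frac{\{(gp)'\}^2}{p}=\int\{g'^2-g^2(\log p)''\}\,p. \tag{5}
$$

Give $\theta$ the prior density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$. For a smooth model with constant information $\mathcal I$, the van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies

$$
\mathbb E\{\widehat r-r(\theta)\}^2\ge\frac{\{\mathbb Er'(\theta)\}^2}{\mathcal I+\pi^2/a^2}.
$$

Clipping $\widehat r$ to $[0,1]$ does not change $F_\theta(\widehat r)$. The mean value theorem therefore gives

$$
\mathbb E\,\mathcal R(\widehat r,F_\theta)\ge\frac N{\sigma^2}\Big\{\inf_{|\theta|\le a,\ 0\le u\le1}F_\theta'(u)\Big\}^2\frac{\{\mathbb Er'(\theta)\}^2}{\mathcal I+\pi^2/a^2}. \tag{6}
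$$

**The case $\lambda=\infty$.** Reveal all $N$ scores to the target. Fix $g$ with $g(\tau)=1$, and take $a=A/\sqrt N$ for a constant $A$. By (5), $\mathcal I=N\int g'^2$. Let $N\to\infty$ and then $A\to\infty$ in (6). The resulting bound is $1/(\sigma^2\int g'^2)$. The infimum of $\int g'^2$ is $1/\tau+1/(1-\tau)=\sigma^{-2}$. Hence the asymptotic lower bound $1$ holds for every procedure, under any communication constraint.

**The case $\lambda<\infty$.** Now $N/\sigma^2\sim K/s^2$. Fix $h\in C_c^\infty(\mathbb R)$ with $h(0)=1$, and take

$$
g(u)=s\,h\{(u-\tau)/s\},\qquad a=A/\sqrt K .
$$

If $\Psi_\theta$ is the flow of $h$ on $\mathbb R$, then

$$
F_\theta'(u)=\Psi_{-\theta}'\{(u-\tau)/s\},\qquad r'(\theta)=s\,h(\Psi_\theta(0)).
$$

Thus $F_\theta'\to1$ and $r'(\theta)/s\to1$, uniformly on the support of the prior. For $m\ge1$, the $m$-th derivative of $F_\theta'$ is $O(s^{-m}K^{-1/2})$. This justifies the smoothness claims in Remark 2.5.

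Consider a fixed-rank protocol. By (5), the target sample carries information

$$
n_0\int g'^2=K\lambda_n\int h'^2 .
$$

A source that releases rank $j$ carries information

$$
\mathcal I_j=\mathbb E\Big[h'(W)^2+h(W)^2s^2\Big\{\frac{j-1}{V^2}+\frac{n-j}{(1-V)^2}\Big\}\Big],
$$

where $V\sim\mathrm{Beta}(j,n+1-j)$ and $W=(V-\tau)/s$. The integrand vanishes unless $V=\tau+O(s)$, so it is bounded uniformly in $j$ and large $n$.

Take any sequence of ranks, and pass to a subsequence along which $(j/n-\tau)/s\to x\in[-\infty,\infty]$. If $x$ is finite, the coefficient of $h(W)^2$ tends to $1$ on the support of $h$, and $\mathcal I_j\to\mathbb E(h^2+h'^2)(x+Z)$. If $x$ is infinite, then $\mathcal I_j\to0$ by Chebyshev's inequality, since $\operatorname{Var}W\le1/(4\sigma^2)$. Uniformly over the choice of ranks, we therefore have $\mathcal I/K\le J(h)+o(1)$, where

$$
J(h)=\sup_{x\in\mathbb R}\mathbb E(h^2+h'^2)(x+Z)+\lambda\int h'^2 .
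$$

By (6), every fixed-rank protocol has Bayes risk at least $1/\{J(h)+\pi^2/A^2\}-o(1)$. Lemma A.2 transfers this bound to the maximal risk of every one-score protocol. Letting $A\to\infty$ gives the lower bound $1/J(h)$.

It remains to choose $h$. By Lemma A.1, $h_\lambda^2+h_\lambda'^2$ is even and nonincreasing in $|z|$. Its upper level sets are centered intervals, and the probability that $x+Z$ lies in such an interval is largest at $x=0$. Hence $J(h_\lambda)=1/c(\lambda)$.

To approximate $h_\lambda$ by smooth compactly supported functions, take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi(0)=1$. Since $0\le h_\lambda\le1$, Minkowski's inequality gives

$$
J\{h_\lambda\chi(\cdot/t)\}^{1/2}\le J(h_\lambda)^{1/2}+O(t^{-1/2})\qquad(t\to\infty).
$$

Both $J$ and evaluation at zero are continuous on the Sobolev space $H^1(\mathbb R)$. Mollifying and renormalizing therefore yields admissible functions $h$ with $J(h)\le1/c(\lambda)+\epsilon$, for any $\epsilon>0$. This completes the proof. ∎

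For the first lemma, define the continuous nonnegative kernels

$$
\Gamma(z,z')=\frac{\Phi(z\wedge z')-\Phi(z)\Phi(z')}{\phi(z)\phi(z')},\qquad
\Lambda(z,z')=(|z|\wedge|z'|)\,I(zz'>0).
$$

For $0<\lambda<\infty$, put $\mathcal V_\lambda(\mu)=\iint(\Gamma+\Lambda/\lambda)\,d\mu\,d\mu$.

**Lemma A.1.** *Let $0\le\lambda<\infty$.*

*(i) Problem (1) has a unique minimizer $h_\lambda$. It is even and takes values in $[0,1]$. Both $h_\lambda$ and $|h_\lambda'|$ are bounded and nonincreasing on $(0,\infty)$.*

*(ii) The function $c$ is strictly decreasing, $c(\lambda)>1$, and $c(0)=\pi/2$.*

*(iii) For $\lambda>0$, the measure $\mu_\lambda$ in (4) is a symmetric probability measure, and $\mathcal V_\lambda(\mu_\lambda)=c(\lambda)$.*

*Proof.* The integral in (1) is a squared Hilbert norm for which evaluation at zero is continuous. There is therefore a unique minimizer $h$, and it is orthogonal to every $v$ of finite norm with $v(0)=0$. Reflection and truncation to $[0,1]$ do not increase the norm. By uniqueness, $h$ is even and $0\le h\le1$.

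Take $v(z)=\int_{-\infty}^z\zeta$ with $\zeta\in C_c^\infty(0,\infty)$. Orthogonality and Fubini's theorem give

$$
\{\phi(z)+\lambda\}h'(z)=-\int_z^\infty h\phi,\qquad z>0. \tag{7}
$$

Thus $h$ is smooth and nonincreasing on $(0,\infty)$, and

$$
|h'(z)|=\frac{\phi(z)}{\phi(z)+\lambda}\int_0^\infty h(z+t)e^{-zt-t^2/2}\,dt .
$$

Both factors are bounded and nonincreasing in $z$. This proves (i). It also shows that $h''\ge0$ on $(0,\infty)$ and $h'(\infty)=0$.

The constant function $1$ has norm one and violates (7), so $c(\lambda)>1$. Every minimizer is nonconstant, so its norm strictly decreases when $\lambda$ is lowered. Hence $c$ is strictly decreasing.

Write $c=c(\lambda)$. Orthogonality to $h-1$ gives $\int h\phi=1/c$, and (7) then gives

$$
-2c\,h'(0+)=\frac1{\phi(0)+\lambda}.
$$

The continuous part of $\mu_\lambda$ therefore has mass $\lambda/\{\phi(0)+\lambda\}$, while its atom has mass $\phi(0)/\{\phi(0)+\lambda\}$. So $\mu_\lambda$ is a symmetric probability measure.

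Let $\psi(z)=c\{zh(z)-h'(z)\}$ for $z\neq0$. This function is odd, and its jump at zero is $\mu_\lambda(\{0\})/\phi(0)$. Differentiating (7) gives $\lambda h''=\phi\,(h+zh'-h'')$ for $z\ne0$. Hence $d\psi=d\mu_\lambda/\phi$. Hoeffding's covariance identity and Gaussian integration by parts now yield

$$
\iint\Gamma\,d\mu_\lambda\,d\mu_\lambda=\operatorname{Var}\psi(Z)=c^2\,\mathbb E\{Zh(Z)-h'(Z)\}^2=c^2\int(h^2+h'^2)\phi .
$$

For $\lambda=0$, this reads $\Gamma(0,0)=c$, so $c(0)=\pi/2$. For $\lambda>0$, we also have

$$
\iint\Lambda\,d\mu_\lambda\,d\mu_\lambda=2\int_0^\infty\mu_\lambda((z,\infty))^2\,dz=c^2\lambda^2\int h'^2 .
$$

The last two displays and (1) give $\mathcal V_\lambda(\mu_\lambda)=c^2/c=c$. ∎

The next lemma adapts the use of Ramsey's theorem to make algorithms order-invariant, as in Moran et al. (1985).

**Lemma A.2.** *Fix $n_0,n,K$, and let $\Pi$ be a prior on distributions on $(0,1)$ whose densities are bounded by $2$. Every one-score protocol satisfies*

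$$
\sup_F\mathcal R(\widehat r,F)\ge\inf_{\widetilde r\ \text{fixed-rank}}\int\mathcal R(\widetilde r,F)\,d\Pi(F).
$$

*Proof.* The rule of source $k$ is a Markov kernel $\kappa_k$ from $\mathbb R^n$ to the finite set of index and symbol pairs. Fix $\epsilon>0$ and $m\ge n$. Partition $\mathbb R^n$ into finitely many Borel cells, on each of which every $\kappa_k$ varies by at most $\epsilon$ in total variation.

By Lebesgue's theorem, almost every point is a density point of its cell. We can therefore find arbitrarily large finite subsets of $(0,1)$ in which every ordered $n$-tuple of distinct elements is a density point of its cell. Color each $n$-element subset by the list of the cells that contain its $n!$ orderings. Ramsey's theorem gives points $x_1<\dots<x_m$ whose $n$-element subsets all have the same color. For each rank pattern $\rho$, a single cell $E_\rho$ then contains every $n$-tuple of distinct $x_i$ with that pattern.

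Choose $t>0$ so small that the intervals $(x_i,x_i+t]$ are disjoint and the following holds. Each product of $n$ distinct intervals, arranged in pattern $\rho$, has at least a fraction $1-\epsilon$ of its volume in $E_\rho$. Let $\iota$ be the increasing map that sends $((i-1)/m,i/m]$ affinely onto $(x_i,x_i+t]$. For $V\sim F$, let $F^\iota$ be the distribution function of $\iota(V)$. It is continuous.

Draw $F$ from $\Pi$, draw the data from $F$, and run the protocol on their images under $\iota$. Let $\rho_k$ be the rank pattern of source $k$. Except with probability $K(n^2/m+2^n\epsilon)$, every transformed source sample lies in its cell $E_{\rho_k}$. Modify source $k$ so that it evaluates $\kappa_k$ at a fixed point of $E_{\rho_k}$. Under a suitable coupling, the output changes with probability at most

$$
\beta=K\{n^2/m+(2^n+1)\epsilon\}.
$$

In the modified protocol, the released ranks and the symbols depend only on the rank patterns and on private randomness. They are therefore independent of $F$, of the order statistics, and of the target sample. Conditionally on them, we obtain a fixed-rank protocol for the untransformed data. Its target applies $\iota$ to the scores it sees, computes $\widehat r$, and returns $\widetilde r=\sup\{v:\iota(v)\le\widehat r\}$, with $\sup\emptyset=0$. This output satisfies $F(\widetilde r)=F^\iota(\widehat r)$.

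Since the loss is at most $N/\sigma^2$,

$$
\int\mathcal R(\widehat r,F^\iota)\,d\Pi(F)\ge\inf_{\widetilde r\ \text{fixed-rank}}\int\mathcal R(\widetilde r,F)\,d\Pi(F)-\frac{N\beta}{\sigma^2}.
$$

The left side is at most $\sup_F\mathcal R(\widehat r,F)$. Let $m\to\infty$ and $\epsilon\to0$. ∎

### A.3. Proof of Theorem 2.6

Rescale $\widehat\eta_0$ to a function $a$ with $|a-\omega_0|\le\varepsilon\omega_0$, so that $0\le a\le2\bar\omega$. Put $U_i=F(S_i)$ and

$$
H(u)=\frac1{n_0}\sum_ia(\boldsymbol X_i)I(U_i\le u),\qquad D(u)=H(u)-u,\qquad D^\circ=H-\mathbb EH .
$$

Because outcomes are missing at random and $F$ is continuous, $\mathbb E\{\omega_0(\boldsymbol X_i)I(U_i\le u)\}=u$ for $0\le u\le1$. Hence $\mathbb ED$ is $\varepsilon$-Lipschitz. Moreover, almost surely, the $U_i$ with positive weight are distinct and avoid the countably many levels at which $F$ is flat. The rescaled $\widehat F_0$ therefore equals $H\circ F$, and its jumps are at most $2\bar\omega/n_0$.

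**Increments of $D$.** Fix $v\in[0,1]$ and $t\ge1/n_0$. The functions $a(\boldsymbol X)\{I(U\le u)-I(U\le v)\}$, $|u-v|\le t$, form a VC class with envelope $a(\boldsymbol X)I(|U-v|\le t)$. This envelope is bounded and has second moment at most $5\bar\omega t$.

For a VC class, the $L^q$ norm of the supremum of the empirical process is at most a constant times the $L^q$ norm of the empirical $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Rosenthal's inequality bounds the latter by $C_q\sqrt t$, since $n_0t\ge1$. For every $q\ge2$, it follows that

$$
\Big\|\sup_{|u-v|\le t}|D^\circ(u)-D^\circ(v)|\Big\|_q\le C_q\sqrt{t/n_0}.
$$

Define $W_{v,t}=\sup_u|D^\circ(u)-D^\circ(v)|/(t+|u-v|)$. Summing the last bound over the radii $2^it$, $i\ge0$, gives

$$
\|W_{v,t}\|_q\le\frac{C_q}{\sqrt{n_0t}},\qquad
|D(u)-D(v)|\le(\varepsilon+W_{v,t})(t+|u-v|)\quad\text{for all }u. \tag{8}
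$$

**Inversion.** Write

$$
u_k=F(\widehat r_k),\qquad \bar u=\sum_kw_ku_k,\qquad \Delta=\sum_kw_k|u_k-\tau|,\qquad \widehat u=F(\widehat r_{\rm rank}).
$$

Definition (3) implies

$$
\widehat u-\bar u=\sum_kw_k\{D(u_k)-D(\tau)\}-\{D(\widehat u)-D(\tau)\}+\vartheta,\qquad0\le\vartheta\le\frac{2\bar\omega}{n_0}. \tag{9}
$$

Since $|\widehat u-\tau|\le|\widehat u-\bar u|+\Delta$, inequality (8) gives, for every $x\ge1$,

$$
|\widehat u-\bar u|\le\frac{2\bar\omega}{n_0}+(\varepsilon+W_{\tau,x\delta})\big(2x\delta+2\Delta+|\widehat u-\bar u|\big). \tag{10}
$$

On the event $W_{\tau,x\delta}\le1/4$, this yields $|\widehat u-\bar u|\le4\bar\omega\delta+2x\delta+2\Delta$. By (8) and Markov's inequality, the complementary event has probability at most $C_qx^{-q/2}$. Taking $q>4p$ and integrating the tail gives $\|\widehat u-\bar u\|_{2p}\le C\delta$.

Now use (10) with $x=1$ and apply Hölder's inequality:

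$$
\|\widehat u-\bar u\|_p\le\frac{2\bar\omega}{n_0}+C\Big(\varepsilon+\frac1{\sqrt{n_0\delta}}\Big)\delta .
$$

The result follows because $1/n_0\le\sqrt{\delta/n_0}$. ∎

### A.4. Proof of Theorem 2.7

Algorithm 1 returns an observed score or $\pm\infty$, selected by comparisons alone. The law of $\widehat u=F(\widehat r)$ is therefore the same for all continuous $F$, and we may take $F$ uniform. We show that

$$
\frac{\sqrt N}{\sigma}\,\mathbb E(\widehat u-\tau)\to b,\qquad
\frac N{\sigma^2}\operatorname{Var}\widehat u\to v, \tag{11}
$$

where $v$ does not depend on $b$ and can be made arbitrarily close to $c(\lambda)$. The first limit gives validity for all large $n$, simultaneously for every $F$. The risk tends to $v+b^2$, and $b>0$ can be taken arbitrarily small.

**The case $\lambda=\infty$.** Let $\bar u$ and $\Delta$ be as in Appendix A.3, for the thresholds and weights of Step 4. The sum displayed in that step is within $(K+1)/N\le2/n$ of $\tau$, so $w_*=O(s)$. Also $n_0\to\infty$. By construction and independence,

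$$
\mathbb E\bar u=\tau+\frac{b\sigma}{\sqrt N},\qquad
\operatorname{Var}\bar u=\{1+o(1)\}\frac{\sigma^2}N,
$$

and

$$
\|\Delta\|_4\le w_*+C\sum_{k=0}^K\frac{\sqrt{n_k}}N=O(s).
$$

Since $n_0s=K\lambda_n\to\infty$, Theorem 2.6 applies with $\varepsilon=0$ and $\delta$ a multiple of $s$. It gives

$$
N\|\widehat u-\bar u\|_2^2=O(Ns/n_0)=O(s+1/\lambda_n)\to0 .
$$

Thus (11) holds with $v=1$.

**Notation for $\lambda<\infty$.** Recall that $N/\sigma^2\sim K/s^2$. The standardized reports $Z_k=(\widehat r_k-\tau)/s$ are independent with distribution function $G$. Let $\widehat G$ be the empirical distribution function of $Z_1,\dots,Z_L$, where $L=K$ in this proof. Define

$$
\mathbb B(u)=\sqrt L\{\widehat G(G^{-1}(u))-u\},\qquad\xi(z)=-\frac{\mathbb B(\Phi(z))}{\phi(z)} .
$$

Then $\mathbb B$ is a uniform empirical process. The process $\xi$ has mean zero and covariance exactly $\Gamma$.

**The case $\lambda=0$.** We have $G(b/\sqrt K)=G(0)+\phi(0)\{b+o(1)\}/\sqrt K$. Lemma A.3 below gives

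$$
\sqrt K(\widehat u-\tau)/s=\xi(0)+b+o_{L^2}(1).
$$

Thus (11) holds with $v=\Gamma(0,0)=\pi/2$.

**The case $0<\lambda<\infty$.** Put $t=s/\sqrt K$. Lemma A.3 gives, for every $p\ge2$,

$$
\widehat r[z_i]=\tau+sz_i+t\,\xi(z_i)+o_{L^p}(t).
$$

Because $\sum_iw_iz_i=0$ and $w_*\alpha=bt$, it follows that

$$
\bar u=\tau+t\Big\{b+\sum_iw_i\xi(z_i)\Big\}+o_{L^p}(t),\qquad\|\Delta\|_p=O(s).
$$

Theorem 2.6 gives $\|\widehat u-\bar u\|_4=O(\sqrt{s/n_0})=O(t)$, and hence $\|\widehat u-\tau\|_4=O(t)$.

Next, $n_0t=\lambda_n\sqrt K\to\infty$. By (8) with $\varepsilon=0$ and Hölder's inequality,

$$
D(\widehat u)-D(\tau)=o_{L^2}(t),\qquad D(\widehat r[z_i])-D(\tau+sz_i)=o_{L^2}(t).
$$

The terms $w_*\{D(1)-D(\tau)\}$ and $\vartheta$ in (9) are also $o_{L^2}(t)$. Therefore

$$
\frac{\widehat u-\tau}t=b+\sum_iw_i\xi(z_i)+\frac1t\sum_iw_i\{D(\tau+sz_i)-D(\tau)\}+o_{L^2}(1).
$$

The two sums are centered. They are independent, since the first uses only source data and the second only target data. The first has variance $\iint\Gamma\,d\mu\,d\mu$. The second is the average over the target sample of

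$$
f(U)=\sum_iw_i\{I(U\le\tau+sz_i)-I(U\le\tau)\}.
$$

For large $n$, $\mathbb Ef=0$ and $\mathbb Ef^2=s\iint\Lambda\,d\mu\,d\mu$. Since $s/(n_0t^2)=1/\lambda_n$, the limits (11) hold with $v=\mathcal V_\lambda(\mu)$.

For any symmetric probability measure with finite $\mathcal V_\lambda$, this value can be approached by finitely supported symmetric measures. First condition the measure on $[-A,A]$ and use monotone convergence as $A\to\infty$. Then discretize symmetrically and use continuity of the kernel. Applying this to $\mu_\lambda$ and using Lemma A.1(iii) completes the proof. ∎

The same approximation and Theorem 2.4 show that $c(\lambda)\le\mathcal V_\lambda(\mu)$ for every symmetric probability measure $\mu$. For $\mu=a\delta_0+(1-a)\mathcal N(0,1)$, direct calculation gives

$$
\mathcal V_\lambda(\mu)=1+a^2\Big(\frac\pi2-1\Big)+(1-a)^2\,\frac{\sqrt2-1}{\sqrt\pi\,\lambda}.
$$

Minimizing over $a\in[0,1]$ gives the upper bound in (2).

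**Lemma A.3.** *Let $n,L\to\infty$, and fix $z\in\mathbb R$ and $p\ge2$. Let $\zeta=\zeta_n$ be random variables such that $|\zeta|^p$ is uniformly integrable. Let $\widehat q$ be $G(z)+\phi(z)\zeta/\sqrt L$, clipped to $[\Phi(z)/2,\{1+\Phi(z)\}/2]$. Then*

$$
\sqrt L\{\widehat G^{-1}(\widehat q)-z\}=\xi(z)+\zeta+o_{L^p}(1).
$$

*Proof.* The variable $\widehat v=G(\widehat G^{-1}(\widehat q))$ satisfies

$$
|\widehat v+\mathbb B(\widehat v)/\sqrt L-\widehat q|\le1/L .
$$

Hence $\widehat v\to\Phi(z)$ in probability. The clipping is inactive with probability tending to one, so asymptotic equicontinuity of $\mathbb B$ gives

$$
\sqrt L\{\widehat v-G(z)\}=\phi(z)\{\xi(z)+\zeta\}+o_{\mathbb P}(1).
$$

Since $G'\to\phi$ locally uniformly, the claimed expansion holds in probability.

It remains to check uniform integrability of the $p$-th power of its left side. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\mathbb B\|_\infty$ has bounded moments of all orders. By the same inequality, $\widehat v$ lies in a fixed compact subset of $(0,1)$ except with probability exponentially small in $L$. When it does, the left side is at most $C(1+|\zeta|+\|\mathbb B\|_\infty)$ in absolute value. Otherwise it is at most $\sqrt L(|z|+\max_{k\le L}|Z_k|)$, whose $L^{2p}$ norm is bounded by a polynomial in $L$. The exceptional event is therefore negligible by the Cauchy–Schwarz inequality. ∎

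### A.5. Proof of Theorem 2.8

**Necessity.** If the ratio does not tend to infinity, pass to a subsequence along which $\sigma(n_0+Mn)/(K\sqrt n)\to\lambda'<\infty$. Then $M=o(K)$. Give the target the entire samples of the $M$ designated sources. We obtain a one-score protocol with $K-M$ sources, $n_0+Mn$ target scores, and the same $N$. Theorem 2.4 bounds its limiting maximal risk below by $c(\lambda')>1$.

**Reductions for sufficiency.** Appendix A.2 shows that $\liminf\mathcal R_M^*\ge1$. By Theorem 2.7 and a subsequence argument, we need only treat the case $n_0=O(K\sqrt n)$ and $M\sqrt n/K\to\infty$.

Replace $M$ by $\min\{M,\lceil\sqrt K+Kn^{-1/4}\rceil\}$. We still have $M\to\infty$ and $M\sqrt n/K\to\infty$, and now $M=o(K)$. Put $L=K-M$, so that $N/\sigma^2\sim L/s^2$. Number the sources that release two scores $L+1,\dots,K$. The rule below uses only comparisons, so we again take $F$ uniform. Define $Z_k$ as in Appendix A.4, and build $\widehat G$, $\mathbb B$ and $\xi$ from the first $L$ reports.

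**The rule.** Fix $b,d>0$ and $\gamma\in C_c^\infty(\mathbb R)$. Every source releases its score of rank $j=\lceil n\tau\rceil$. Each source $k>L$ also releases its score of rank $j+\ell$, where $\ell=\lceil dsn\rceil$. Let $Z_k'$ be this second score, standardized in the same way. Put $V_k=G(Z_k)$ and $V_k'=G(Z_k')$. Define

$$
t(v)=\Phi(\Phi^{-1}(v)+d),\qquad a(\Phi(z))=\frac{\gamma(z)}{\phi(z)\phi(z+d)},\qquad\chi(v,v')=a(v)\{v'-t(v)\}.
$$

Since $a\in C_c^\infty(0,1)$, the function $\chi$ is smooth on $[0,1]^2$. The target computes

$$
\zeta=b+\sqrt L\Big[\frac1M\sum_{k>L}\chi\{\widehat G(Z_k),\widehat G(Z_k')\}-\mathbb E\chi(V_K,V_K')\Big].
$$

This uses only the ranks of the released pairs among the first $L$ reports, together with an expectation that does not depend on $F$. The target returns the sample quantile of those $L$ reports at level $G(0)+\phi(0)\zeta/\sqrt L$, clipped to $[1/4,3/4]$.

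**Expansion of $\zeta$.** The spacing $s(Z_k'-Z_k)$ has the $\mathrm{Beta}(\ell,n+1-\ell)$ distribution. Hence

$$
\mathbb E(Z_k'-Z_k-d)^2=O(n^{-1/2}).
$$

The function $\chi$ is Lipschitz and vanishes at $(\Phi(z),\Phi(z+d))$ for every $z$. The function $t$ is uniformly continuous, and $\|G-\Phi\|_\infty=O(n^{-1/2})$. It follows that

$$
\mathbb E\chi(V_k,V_k')^2=O(n^{-1/2}),\qquad\mathbb E|V_k'-t(V_k)|\to0. \tag{12}
$$

We have $\widehat G(Z_k)=V_k+\mathbb B(V_k)/\sqrt L$, and similarly for $Z_k'$. Taylor's theorem gives

$$
\begin{aligned}
\zeta-b={}&\frac{\sqrt L}M\sum_{k>L}\{\chi(V_k,V_k')-\mathbb E\chi(V_k,V_k')\}\\
&+\frac1M\sum_{k>L}\{\partial_1\chi(V_k,V_k')\,\mathbb B(V_k)+a(V_k)\,\mathbb B(V_k')\}
+O\big(\|\mathbb B\|_\infty^2/\sqrt L\big).
\end{aligned}
$$

By (12), the first term has second moment $O\{L/(M\sqrt n)\}=o(1)$. The last term is $o_{L^2}(1)$.

For the middle term, $\mathbb B$ is independent of the pairs $(V_k,V_k')$, $k>L$, and $\mathbb E\{\mathbb B(v)-\mathbb B(v')\}^2\le|v-v'|$. Also, $\partial_1\chi(v,v')=a'(v)\{v'-t(v)\}-a(v)t'(v)$. By (12), each of the identically distributed summands differs by $o_{L^2}(1)$ from

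$$
a(V_k)\{\mathbb B(t(V_k))-t'(V_k)\,\mathbb B(V_k)\}.
$$

Given $\mathbb B$, these variables are independent and bounded by $C\|\mathbb B\|_\infty$. Their average is therefore within $O(M^{-1/2})$ of their conditional mean in $L^2$. Since $V_k$ is uniform and $t'(\Phi(z))=\phi(z+d)/\phi(z)$, that mean is $\int\gamma(z)\{\xi(z)-\xi(z+d)\}\,dz$. We conclude that

$$
\zeta=b+\int\{\gamma(z)-\gamma(z-d)\}\xi(z)\,dz+o_{L^2}(1).
$$

The integral is bounded by $C\|\mathbb B\|_\infty$, so $\zeta^2$ is uniformly integrable. Lemma A.3, with $z=0$ and $p=2$, now gives

$$
\frac{\sqrt L}s(\widehat u-\tau)=b+\int\xi\,d\nu+o_{L^2}(1),\qquad
\nu=\delta_0+\{\gamma(z)-\gamma(z-d)\}\,dz .
$$

Thus (11) holds with $v=\iint\Gamma\,d\nu\,d\nu$.

**Choice of $\gamma$ and $d$.** Let $f_0,f_1\in C_c^\infty(\mathbb R)$ be probability densities, and set

$$
\gamma(z)=d^{-1}\int_{-\infty}^z(f_1-f_0).
$$

This function belongs to $C_c^\infty(\mathbb R)$. As $d\to0$, the difference $\gamma(z)-\gamma(z-d)$ converges uniformly to $f_1-f_0$, with support in a fixed compact set. Next let the support of $f_0$ shrink to zero. By continuity of $\Gamma$, the variance $v$ tends to $\iint\Gamma(z,z')f_1(z)f_1(z')\,dz\,dz'$.

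Finally, take $f_1$ proportional to $\phi$ times a smooth cutoff that increases to one. By monotone convergence and Hoeffding's identity, the last integral tends to

$$
\iint\{\Phi(z\wedge z')-\Phi(z)\Phi(z')\}\,dz\,dz'=\operatorname{Var}Z=1 .
$$

Hence $v+b^2$ can be made arbitrarily close to $1$. For each fixed choice of $b$, $d$ and $\gamma$, (11) shows that the rule is valid for all large $n$. This completes the proof. ∎
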